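# When Linear Programming Based Controls Converge: A Generically Sharp Criterion for a Class of Convex Discounted Problems in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaitsgory, Parkinson and Shvartsman proposed two rules for turning polynomial linear programming approximations of a discounted control problem into controls. Their convergence theorems impose hypotheses on the computed feedbacks. We determine how far these hypotheses can be removed for the system $y(t+1)=u(t)$ on a cube, with an interior initial state and a smooth, strongly convex, diagonally dominant cost whose optimal feedback is interior. For a Baire generic cost of this kind, either rule converges if and only if there is no *decoy*, a suboptimal control that satisfies two explicit equations. Both cases occur on open sets of costs, and a twist condition gives convergence without genericity. We also treat scalar contracting systems with finitely many controls. Under a nondegeneracy assumption on the dynamics, a generic smooth cost with a uniform optimality gap makes every admissible control a limit point of the first rule. Finally, we give an explicit problem in which both rules fail at every order $N\ge2$.

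## 1. Introduction and Preliminaries

A deterministic discounted optimal control problem in discrete time can be posed as a linear programming (LP) problem over occupational measures [6]. Gaitsgory, Parkinson and Shvartsman [7] retain $N$ of its constraints and construct controls in two ways, one from the dual solution and one, heuristically, from the primal solution. Their Theorems 4.1 and 6.1 assume that the computed feedbacks are Lipschitz, uniformly in $N$, on balls around the optimal states, and that the computed trajectories stay in these balls. They note that such conditions are hard to check. For generic costs in a class of convex problems, we find a condition on the problem itself that is necessary and sufficient for convergence.

The dual construction has a continuous time predecessor [8], and it has been extended, under regularity hypotheses, to partially observed problems [2]. Dual solutions for one initial state are known to approximate the value function along optimal trajectories [10], and they may approximate it poorly elsewhere (see [12]). The performance bounds of [5] and [11] require the approximation error to be controlled off the optimal trajectory, so they do not decide convergence here. We know of no earlier necessary and sufficient condition for either rule.

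Consider the system and the problem

$$y(t+1)=f(y(t),u(t)),\qquad y(0)=y_0,\qquad u(t)\in U,$$

$$V(y_0):=\min_{u(\cdot)}\sum_{t=0}^\infty\alpha^tg(y(t),u(t)),$$

where $0<\alpha<1$ and $f$ maps $G:=Y\times U$ into $Y$. We write $x=(y,u)$ and denote an optimal process by $\bar x(t)=(\bar y(t),\bar u(t))$. Except in Section 6, we make the following assumption.

ASSUMPTION I: *$Y=[-1,1]^m$ and $y_0\in\operatorname{int}Y$. The set $U$ is either $Y$ or a finite subset of a Euclidean space. The functions $f$ and $g$ are smooth, that is, $C^\infty$.*

The function $V$ is continuous and depends continuously on $g$ in the uniform norm. Put

$$\Delta(y,u):=g(y,u)+\alpha V(f(y,u))-V(y)\ge0,$$

$$L\psi(y,u):=\alpha\psi(f(y,u))-\psi(y)+(1-\alpha)\psi(y_0),$$

$$R[w](y,u):=\Delta(y,u)+w(y)-\alpha w(f(y,u)).$$

For every admissible process and every continuous $\psi$, telescoping gives

$$\sum_t\alpha^tL\psi(x(t))=0,\qquad \sum_t\alpha^tg(x(t))=V(y_0)+\sum_t\alpha^t\Delta(x(t)).\tag{1}$$

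Let $\phi_1=1,\phi_2,\dots$ be the monomials in order of nondecreasing degree, and let $D_N$ be the span of the first $N$. Let $W_N$ be the set of probability measures $\gamma$ on $G$ with $\int L\phi\,d\gamma=0$ for all $\phi\in D_N$. The approximating problems of [7] are

$$\min_{\gamma\in W_N}\int g\,d\gamma\tag{2}$$

and

$$\mu_N:=\sup_{\psi\in D_N}\min_G\,(g+L\psi).\tag{3}$$

The two rules generate *processes of order $N$* as follows.

- **Greedy rule** [7, Section 4]. Take a solution $\psi^N$ of (3). Let $u(t)$ minimize $g(y(t),\cdot)+\alpha\psi^N(f(y(t),\cdot))$.
- **Nearest point rule** [7, Section 6]. Take a solution $\gamma^N$ of (2). Let $u(t)$ be the control component of a point of $\operatorname{supp}\gamma^N$ whose state component is nearest to $y(t)$.

We denote any such process by $x^N=(y^N,u^N)$ and its cost by $V^N$. Our results hold for every choice of solutions and every way of breaking ties.

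Section 2 states the criterion (Theorem 2.1) and proves its sufficiency. Section 3 contains a perturbation theorem, which is used in Section 4 to prove necessity and in Section 5 to treat finite control sets. Section 6 presents the explicit example.

We close this section with terminology and known facts. A sequence is *negligible* if it is $O(N^{-k})$ for every $k$. A set of costs is *residual* if it contains a countable intersection of open dense sets in the $C^\infty$ topology. Residual sets are dense by Baire's theorem.

A finite sequence $\xi(0),\dots,\xi(T)$ in $G$ is a *forced limit* of a rule if, for every $\varepsilon>0$, there are arbitrarily large $n$ with the following property. For all $N\in[n,2^n]$, processes of order $N$ exist, and each of them satisfies $|x^N(t)-\xi(t)|<\varepsilon$ for $t\le T$.

**Proposition 1** ([6], [7]). *Let $Y$ be a cube, $U$ be compact, and $f,g$ be continuous.*

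*(i) The set $W:=\bigcap_NW_N$ is the closed convex hull of the occupational measures $(1-\alpha)\sum_t\alpha^t\delta_{x(t)}$ of the admissible processes.*

*(ii) Problem (2) has a solution, and its optimal value is $\mu_N\le(1-\alpha)V(y_0)$.*

*(iii) Problem (3) has a solution if the closure of the set reachable from $y_0$ has nonempty interior.*

Call $g+L\psi-\min_G(g+L\psi)$ the *residual* of $\psi$. By (ii), the residual of any solution of (3) vanishes on the support of any solution of (2).

The occupational measures form a compact set, so by (i) and Milman's theorem they include all extreme points of $W$. Hence, if the optimal process is unique, its occupational measure is the only minimizer of $\int g\,d\gamma$ over $W$.

## 2. Necessary and Sufficient Condition for Convergence

In this section and in Section 4, $U=Y$ and $f(y,u)=u$. Let $\mathcal C$ be the set of smooth costs with the following properties.

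**(C1)** The Hessian of $g$ is positive definite on $G$, and $g_{uu}\succeq aI$, $\|g_{yu}\|\le\ell$ on $G$ for some constants with $a>2\ell$.

**(C2)** The minimizer $h(y)$ of $\Delta(y,\cdot)$ lies in $\operatorname{int}Y$ for every $y\in Y$.

Under (C1), $V$ is convex. Thus $h$ is well defined, and the optimal process is unique, with $\bar u(t)=\bar y(t+1)=h(\bar y(t))$.

Define

$$B(z):=\inf\Big\{\sum_{s=0}^{n-1}\alpha^{s-n}\Delta(z_s,z_{s+1})\ \Big|\ n\ge1,\ z_s\in Y,\ z_0=y_0,\ z_n=z\Big\}.\tag{4}$$

This is the least loss incurred in reaching $z$, valued at the time of arrival. It is a discounted analogue of the Mañé potential of Lagrangian dynamics.

We call $v\in Y\setminus\{\bar u(t)\}$ a *decoy at time $t$* if

$$g_y(\bar y(t),v)=g_y(\bar y(t),\bar u(t))\qquad\text{and}\qquad\Delta(\bar y(t),v)=\alpha B(v).\tag{5}$$

The first equation says that $v$ is compatible with the same costate as the optimal control. The second says that no way of reaching $v$ is cheaper than a direct step from $\bar y(t)$.

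**Theorem 2.1.** *The following statements hold for each of the two rules.*

*(i) Let $g\in\mathcal C$ satisfy $\det g_{yu}(\bar x(t))\ne0$ for all $t$. If there are no decoys, then $x^N(t)-\bar x(t)$ is negligible for each fixed $t$, and $V^N\to V(y_0)$.*

*Moreover, there is a residual set $\mathcal R\subset\mathcal C$ whose elements satisfy this determinant condition and have two further properties.*

*(ii) If $v$ is a decoy at time $\tau$, then $\bar x(0),\dots,\bar x(\tau-1),(\bar y(\tau),v)$ is a forced limit, and*
$$\limsup_{N\to\infty}V^N\ge V(y_0)+\alpha^\tau\Delta(\bar y(\tau),v)>V(y_0).$$

*(iii) The limit points of $u^N(0)$ are exactly $\bar u(0)$ and the decoys at time $0$.*

*In particular, for $g\in\mathcal R$ we have $V^N\to V(y_0)$ if and only if there are no decoys.*

Every $g\in\mathcal C$ satisfies the reachability, Lipschitz and uniqueness assumptions that [7, Theorem 4.1] places on the problem. Statement (ii) therefore concerns precisely the hypotheses on the computed feedbacks.

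We prove (i) in this section and the remaining statements at the end of Section 4. We begin with a regularity lemma, whose implicit function argument follows Araujo and Scheinkman [1].

**Lemma 2.2.** *The set $\mathcal C$ is open, and $h$ depends continuously on $g$ in the uniform norm. For $g\in\mathcal C$, the map $h$ is $\frac12$-Lipschitz, the map $y\mapsto(h^t(y))_{t\ge1}$ is smooth with values in $\ell^\infty$, and $V$ is smooth. Moreover,*

$$\Delta(y,u)=\langle H(y,u)(u-h(y)),\,u-h(y)\rangle\tag{6}$$

*with a smooth positive definite matrix $H$. In particular, $\sqrt\Delta$ is Lipschitz and is comparable to $|u-h(y)|$.*

**Proof.** Strong convexity gives $\Delta(y,u)\ge\frac a2|u-h(y)|^2$. Since $\Delta$ depends continuously on $g$, so does $h$, and $\mathcal C$ is open. Adding this inequality at $(y,h(y'))$ and at $(y',h(y))$ gives

$$a|h(y)-h(y')|^2\le\ell\,|y-y'|\,|h(y)-h(y')|,$$

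which proves the Lipschitz bound.

By (C2), the sequence $z_t=h^t(y)$ satisfies

$$g_u(z_{t-1},z_t)+\alpha g_y(z_t,z_{t+1})=0,\qquad t\ge1.$$

After $g$ is extended smoothly beyond $G$, the left-hand side is a smooth map from $\mathbb R^m\times\ell^\infty$ to $\ell^\infty$. Its derivative in $(z_t)_{t\ge1}$ is block tridiagonal. The diagonal blocks are at least $aI$, and the other blocks of each row have total norm at most $2\ell<a$. The derivative is therefore invertible.

By the implicit function theorem, the continuous map $y\mapsto(h^t(y))_t$ is smooth. Hence so is $V=\sum_t\alpha^tg(h^t,h^{t+1})$. Formula (6) is Taylor's formula at the interior minimizer $h(y)$. $\square$

The next two examples show that both alternatives in Theorem 2.1 occur on open sets.

**Example 1.** Suppose that $g\in\mathcal C$ satisfies the *twist condition*: $g_{yu}+g_{yu}^{\mathsf T}$ is definite on $G$. Then $g_{yu}$ is nonsingular and $g_y(y,\cdot)$ is injective, so there are no decoys. Both rules converge for every such cost, for instance for all costs near $|y|^2+|u|^2+\frac12\langle y,u\rangle$.

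**Example 2.** Take distinct points $y_*,v\in\operatorname{int}Y$ and a small $\delta>0$, and let

$$g^0(y,u)=|y-y_*|^2+|u-y_*|^2\big(1+\delta|y-y_0+u-v|^2\big).$$

This cost belongs to $\mathcal C$. Its value function is $|y-y_*|^2$, and its optimal feedback is constantly $y_*$.

Let $g$ be close to $g^0$. The map $u\mapsto g_y(y_0,u)-g_y(y_0,h(y_0))=\Delta_y(y_0,u)$ is $C^1$-close to $2\delta|u-y_*|^2(u-v)$, so it has a zero $v'$ near $v$. By (6), $\Delta_{yy}(y,h(y))\succeq0$. Consequently,

$$\Delta_{yy}(y,v')\succeq g_{yy}(y,v')-g_{yy}(y,h(y))\succ0,$$

because the middle expression is close to $2\delta|v-y_*|^2I$.

Thus $y_0$ minimizes $\Delta(\cdot,v')$. The last term of any sum in (4) with $z=v'$ is then at least $\Delta(y_0,v')/\alpha$, and $v'$ is a decoy at time $0$. For generic $g$ near $g^0$, both rules have a loss of at least $|v-y_*|^2$ for infinitely many $N$.

**Proposition 2.** *Let $g\in\mathcal C$, let $x^N$ be generated by either rule, and suppose that $y^N(t)-\bar y(t)$ is negligible for some $t$. Then $g_y(\bar y(t),u^N(t))-g_y(\bar x(t))$ is negligible, and every limit point of $u^N(t)$ is either $\bar u(t)$ or a decoy at time $t$.*

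**Proof.** *Step 1: bounds on the dual solution.* Let $\psi^N$ solve (3). For the greedy rule, take the solution that generates $x^N$. Add a constant so that $(1-\alpha)\psi^N(y_0)=\mu_N$, and put $w_N=V-\psi^N$. The residual is $r_N=R[w_N]\ge0$.

Taking $u=h(y)$ gives $w_N\ge\alpha\,w_N\circ h$, so $w_N\ge0$. By Jackson's theorem [14], the uniform distance from a smooth function to $D_N$ is negligible. Since $\min_G(g+LV)=(1-\alpha)V(y_0)$, it follows that $\varepsilon_N:=w_N(y_0)$ is negligible.

Taking $y=y_0$ in $r_N\ge0$ now shows that $w_N$ is uniformly bounded. Markov's inequality $\|\partial_ip\|_\infty\le N^2\|p\|_\infty$, valid for polynomials of degree at most $N$, gives

$$\|r_N\|_{C^2}\le CN^4.\tag{7}$$

Also, $\sum_s\alpha^sr_N(\bar x(s))=\varepsilon_N$, so $r_N(\bar x(t))$ is negligible.

*Step 2: $r_N(\bar y(t),u^N(t))$ is negligible.* For the greedy rule, this follows from (7) and the inequality $r_N(y^N(t),u^N(t))\le r_N(y^N(t),\bar u(t))$.

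Consider the nearest point rule. By Jackson's theorem, $\int L\Phi\,d\gamma^N$ is negligible for every smooth $\Phi$. Since $\Delta=g+LV-(1-\alpha)V(y_0)$, the integral $\int\Delta\,d\gamma^N$ is negligible. By (6), so is $\int|u-h(y)|\,d\gamma^N$.

For a smooth $\phi$, the function $\Phi=\sum_s\alpha^s\phi\circ h^s$ is smooth, and

$$\phi(y)-(1-\alpha)\Phi(y_0)=-L\Phi(y,u)+\alpha\big(\Phi(u)-\Phi(h(y))\big).$$

Hence $\int\phi(y)\,d\gamma^N-(1-\alpha)\sum_s\alpha^s\phi(\bar y(s))$ is negligible.

Every point of an orbit of a contraction is isolated in that orbit. Choose a smooth $\chi\ge0$ that equals $1$ at $\bar y(t)$ and vanishes at all other points of the orbit. Apply the preceding estimate to $\phi=\chi$ and to $\phi=\chi\,|y-\bar y(t)|^2$. The first integral stays away from zero, and the second is negligible.

Thus $\operatorname{supp}\gamma^N$ contains a point whose state is at a negligible distance from $\bar y(t)$. The same is then true of the point selected by the rule. Since $r_N$ vanishes at that point, the claim follows from (7).

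*Step 3: the decoy equations.* The point $\bar y(t)$ is interior and $r_N\ge0$. Taylor's formula and (7) give, for all small $\sigma>0$ and all $u$,

$$|\partial_yr_N(\bar y(t),u)|\le\sigma^{-1}r_N(\bar y(t),u)+CN^4\sigma.$$

Taking $\sigma=N^{-k}$ with $k$ arbitrary shows that this gradient is negligible both for $u=u^N(t)$ and for $u=\bar u(t)$. The difference of the two gradients is $g_y(\bar y(t),u^N(t))-g_y(\bar x(t))$, which proves the first assertion.

Fix $z_0=y_0,z_1,\dots,z_{n-1}$ and put $z_n=u^N(t)$. Use $w_N\ge0$, and then sum the inequalities $r_N\ge0$ along this path. This gives

$$\Delta(\bar y(t),z_n)-r_N(\bar y(t),z_n)\le\alpha w_N(z_n)\le\alpha^{1-n}\varepsilon_N+\alpha\sum_{s<n}\alpha^{s-n}\Delta(z_s,z_{s+1}).$$

Let $u^N(t)\to v$ along a subsequence. Passing to the limit and taking the infimum over paths yields $\Delta(\bar y(t),v)\le\alpha B(v)$. The opposite inequality comes from the path that follows $\bar y$ up to time $t$ and then steps to $v$. Thus (5) holds. $\square$

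**Proof of Theorem 2.1(i).** We use induction on $t$, starting from $y^N(0)=y_0$. Suppose that $y^N(t)-\bar y(t)$ is negligible. Since there are no decoys, Proposition 2 gives $u^N(t)\to\bar u(t)$. The map $g_y(\bar y(t),\cdot)$ is a local diffeomorphism at $\bar u(t)$, so the same proposition shows that $u^N(t)-\bar u(t)=y^N(t+1)-\bar y(t+1)$ is negligible. Finally, $V^N\to V(y_0)$ by dominated convergence. $\square$

## 3. Ties in the Max-Min Problem

In this section, $f$ is any map satisfying Assumption I. We show that, for generic costs, a tie between an optimal and a suboptimal control is broken the wrong way for infinitely many $N$. The use of Baire's theorem for minimization over measures is familiar from Mañé's work [13].

Call a cost *regular* if:

- its optimal process is unique;
- the states $\bar y(t)$ are interior, distinct, and isolated in the closure $K$ of the optimal trajectory;
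- no nonzero polynomial vanishes on $K$.

Let $\xi(t)=(z_t,v_t)$, $0\le t\le T$, be an initial segment of an admissible process. Let $\tau$ be the first time at which $v_\tau\ne\bar u(\tau)$, with $\tau=T+1$ if there is none. We say that $\xi$ is *tied* if the states $z_t$, $\tau<t\le T$, are distinct and lie outside $K$, and there is a smooth $\psi$ such that

$$r:=g+L\psi-(1-\alpha)V(y_0)\ge0,\qquad r(\xi(t))=0\quad(t\le T).\tag{8}$$

By (1), $r$ also vanishes along the optimal process. If $\psi=V-w$ with $w(y_0)=0$, then $r=R[w]$.

**Theorem 3.1.** *There is a residual set $\mathcal R_0\subset C^\infty(G)$ with the following property. Let $g\in\mathcal R_0$ be a limit of regular costs that have a common optimal process and for which $\xi$ is tied. Then $\xi$ is a forced limit of the greedy rule for $g$. If $\tau\ge T$, it is also a forced limit of the nearest point rule.*

**Proof.** Fix a countable base of open sets in each $G^{T+1}$. For a rule, a basic set $\mathcal B$ and an integer $n_0$, consider the costs with this property: for some $n\ge n_0$ and all $N\in[n,2^n]$, processes of order $N$ exist and all their initial segments lie in $\mathcal B$. Let $O(\mathcal B,n_0)$ be the interior of this set of costs.

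The boundaries of these countably many open sets are closed and nowhere dense. Let $\mathcal R_0$ be the complement of their union. An element of $\mathcal R_0$ that lies in the closure of $O(\mathcal B,n_0)$ lies in $O(\mathcal B,n_0)$ itself.

It therefore suffices to prove the following. If $g$ is regular and $\xi\in\mathcal B$ is tied for $g$, then every open neighbourhood $\mathcal O$ of $g$ meets $O(\mathcal B,n_0)$. Let $\psi,r$ be as in (8), and put $\mu=(1-\alpha)V(y_0)$.

*Step 1: preliminary choices.* For each $t<\tau$, fix an open ball $Q_t$ around $\bar y(t)$ whose closure contains no other point of $K$. By shrinking $\mathcal O$ and increasing $n_0$, we may assume that

$$\gamma(Q_t\times U)>0\qquad(t<\tau)\tag{9}$$

for every solution $\gamma$ of (2) with cost in $\mathcal O$ and $N\ge n_0$. Indeed, when the costs tend to $g$ and $N\to\infty$, every weak$^*$ limit of such solutions minimizes $\int g\,d\gamma$ over $W$. It is thus the occupational measure of $\bar x$, which charges each of these open sets.

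Polynomials are dense in $C^\infty(Y)$. Choose $n\ge n_0$ and $p\in D_n$ such that $g+L(\psi-p)\in\mathcal O$.

*Step 2: a finite set that determines the dual solution.* Let $D^0=\operatorname{span}(\phi_2,\dots,\phi_{2^n})$. Suppose that $\phi\in D^0$ satisfies $L\phi(\bar x(t))\ge0$ for all $t$. By (1), all these numbers vanish, so $\phi(\bar y(t))=\phi(y_0)$ for all $t$. Regularity then gives $\phi=0$.

By compactness of the unit sphere of $D^0$, there are $T'>T$ and $c>0$ such that $\min_{t\le T'}L\phi(\bar x(t))\le-2c\|\phi\|_\infty$ on $D^0$. Fix a unit vector $e$. For small $\eta>0$, put

$$Z=\{\bar x(t):t\le T',\ t\ne\tau\}\cup\{(\bar y(\tau)+\eta e,\ \bar u(\tau))\}\cup\{\xi(t):\tau\le t\le T\}.$$

This set contains every $\xi(t)$, its points have distinct state components, and

$$\min_ZL\phi\le-c\|\phi\|_\infty\qquad(\phi\in D^0).\tag{10}$$

Let $\chi$ be a smooth function on $G$, independent of $\eta$, that equals $1$ near $\bar x(\tau)$. Take its support in $\operatorname{int}Y\times U$ and so small that it contains none of the $\xi(t)$ and none of the other $\bar x(t)$, $t\le T'$. Define

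$$r_1(y,u)=r\big(y-\eta\chi(y,u)e,\ u\big)+\eta\prod_{x\in Z}|(y,u)-x|^2,\qquad g_1=r_1-Lp+\mu.$$

Then $r_1\ge0$, and its zero set is exactly $Z$. As $\eta\to0$, $g_1$ tends to $g+L(\psi-p)$ in $C^\infty$. Fix $\eta$ so small that $g_1\in\mathcal O$.

*Step 3: the greedy rule.* Let $\|\tilde g-g_1\|_\infty\le\delta$ and $N\in[n,2^n]$. Up to a constant, each element of $D_N$ is $p+\phi$ with $\phi\in D^0\cap D_N$. By (10),

$$\min_G\big(\tilde g+L(p+\phi)\big)\le\mu+\delta-c\|\phi\|_\infty,$$

whereas $\phi=0$ gives at least $\mu-\delta$. Hence problem (3) for $\tilde g$ has solutions, and all of them satisfy $\|\phi\|_\infty\le2\delta/c$. Their residuals tend uniformly to $r_1$ as $\delta\to0$.

The only minimizer of $r_1(z_t,\cdot)$ is $v_t$. By induction on $t$, the initial segments of all greedy processes tend to $\xi$ as $\delta\to0$. Thus $g_1\in O(\mathcal B,n_0)$ for the greedy rule.

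*Step 4: the nearest point rule, with $\tau\ge T$.* By Step 3, the supports of all solutions of (2) for $\tilde g$ lie in an arbitrarily small neighbourhood of $Z$ when $\delta$ is small. The points of $Z$ have distinct states. The rule therefore follows $\xi$ as closely as required, provided that each support has a point near each $\xi(t)$. For $t<\tau$, this is ensured by (9). It remains to treat $t=\tau=T$.

By (10), the origin is interior to the convex hull of the vectors $(L\phi_i(x))_{2\le i\le2^n}$, $x\in Z$. Hence some $\gamma\in W_{2^n}$ has support exactly $Z$. Put $\beta=\gamma(\{\xi(T)\})>0$. Let $\zeta\ge0$ be smooth, equal to $1$ at $\xi(T)$, and zero near the other points of $Z$.

Suppose that $\|\tilde g-(g_1-\sigma\zeta)\|_\infty<\sigma\beta/2$ and that $\tilde\gamma$ solves (2) for $\tilde g$, with $N\in[n,2^n]$. We have $\int g_1\,d\tilde\gamma\ge\mu=\int g_1\,d\gamma$, and so

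$$\mu-\sigma\int\zeta\,d\tilde\gamma-\frac{\sigma\beta}2<\int\tilde g\,d\tilde\gamma\le\int\tilde g\,d\gamma<\mu-\frac{\sigma\beta}2.$$

Thus $\int\zeta\,d\tilde\gamma>0$, which provides the required point. For small $\sigma>0$, the cost $g_1-\sigma\zeta$ lies in $\mathcal O\cap O(\mathcal B,n_0)$. $\square$

To construct ties we need a smoothing lemma. Write $d(y)=\operatorname{dist}(y,K)$.

**Lemma 3.2.** *Suppose that $V$ is smooth near $K$, and that there are $\rho_0>0$ and $\lambda\in(0,1)$ such that*

$$d(y)\le\rho_0,\quad\Delta(y,u)=0\quad\Longrightarrow\quad d(f(y,u))\le\lambda d(y).\tag{11}$$

*Let $w$ be continuous on $Y$ and smooth near $K$, with $R[w]\ge\theta\Delta$ for some $\theta>0$. Then, for every $\delta>0$, there is $\tilde w$ such that $V-\tilde w$ is smooth, $R[\tilde w]\ge0$, $w\le\tilde w\le w+\delta$, and $\tilde w=w$ near $K$.*

**Proof.** Choose $\rho\le\rho_0$ such that $V-w$ is smooth on $\{d<2\rho\}$, and choose $\lambda'\in(\lambda,1)$. Let $\chi:Y\to[0,1]$ be smooth, equal to $0$ on $\{d\le\lambda'\rho\}$ and to $1$ on $\{d\ge\rho\}$.

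By (11), $\Delta$ is bounded away from zero on the compact set where $d(y)\le\rho$ and $d(f(y,u))\ge\lambda'\rho$. For small $\sigma>0$, the function $w'=w+\sigma\chi$ therefore satisfies $R[w']\ge0$. Moreover, $R[w']\ge(1-\alpha)\sigma$ unless both $y$ and $f(y,u)$ lie in $\{d<\rho\}$.

Let $V-\tilde w$ be a smooth function that equals $V-w'$ on $\{d\le\rho\}$ and differs from it by at most $(1-\alpha)\sigma/2$ everywhere. If $2\sigma\le\delta$, all the requirements hold. $\square$

## 4. Construction of Ties from Decoys

We return to the setting of Section 2. Realizing a prescribed feedback by a suitable cost, as in the next proof, is a device of Boldrin and Montrucchio [4].

**Lemma 4.1.** *There is a residual set $\mathcal R_1\subset\mathcal C$ of regular costs such that, for every $t$, $\det g_{yu}(\bar x(t))\ne0$ and $y_0$ is not a decoy at time $t$.*

**Proof.** For each $n\ge0$, consider the conditions

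$$\det\big(\phi_{i+1}(\bar y(t))\big)_{i,t=0}^n\ne0,\qquad\det g_{yu}(\bar x(n))\ne0,\qquad g_y(\bar y(n),y_0)\ne g_y(\bar x(n)).$$

Each is open by Lemma 2.2. Together, for all $n$, they imply the assertions, because the points of an orbit of a contraction are isolated. It remains to prove that each condition is dense.

Any smooth $\tilde h$ close to $h$ is the optimal feedback of the nearby cost

$$g-\Delta+\langle H(u-\tilde h(y)),\,u-\tilde h(y)\rangle,$$

since $V$ solves the dynamic programming equation for this cost too.

The first condition holds for $n=0$. If it holds for $n$, then $\bar y(0),\dots,\bar y(n)$ are distinct. Changing $h$ near $\bar y(n)$ then moves $\bar y(n+1)$ freely in a small ball and leaves the earlier states fixed. The next determinant is a nonzero polynomial in $\bar y(n+1)$. Density follows by induction.

We may now assume that $\bar y(0),\dots,\bar y(n+1)$ are distinct. On the graph of $h$, (6) gives $g_{uy}=-2H\,Dh$. We can make $Dh(\bar y(n))$ nonsingular without moving these states, so the second condition is dense.

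Finally, $\Delta>0$ near $(\bar y(n),y_0)$. Small changes of $g$ supported there alter neither $V$ nor $h$, and they can enforce the third condition. $\square$

**Proposition 3.** *Let $g\in\mathcal C$ be regular, and let $v\ne y_0$ be a decoy at time $\tau$. Then $g$ is a limit of regular costs with the same optimal process for which the segment $\bar x(0),\dots,\bar x(\tau-1),(\bar y(\tau),v)$ is tied.*

**Proof.** Write $b=\bar y(\tau)$ and $\Delta^*=\Delta(b,v)=\alpha B(v)>0$. The set $K$ consists of the states $\bar y(t)$ and their limit $y_\infty$, which is the fixed point of $h$.

*Step 1: properties of $B$.* As an infimum of equi-Lipschitz functions, $B$ is Lipschitz. It vanishes on $K\setminus\{y_0\}$, so $v\notin K$. From (4),

$$\alpha B(u)\le\Delta(y,u)+B(y)\quad(y\in Y),\qquad\alpha B(u)\le\Delta(k,u)\quad(k\in K).\tag{12}$$

If a sum in (4) equals $S$, then $|z_{s+1}-h(z_s)|\le C\sqrt S$ for all $s$. Since $h$ is $\frac12$-Lipschitz, $|z_s-\bar y(s)|\le2C\sqrt S$ for all $s\le n$.

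The optimal states are distinct and isolated, so $B(y_0)>0$. For the same reason, when $z$ is near $\bar y(s)$ with $s\ge1$, only paths of length $s$ that stay close to the optimal one matter in (4). For these paths, the sum equals

$$V(z)-\alpha^{-s}V(y_0)+\sum_{j<s}\alpha^{j-s}g(z_j,z_{j+1}).$$

This expression is strongly convex in the intermediate states, and its minimizer is interior. By the implicit function theorem, $B$ is smooth near $\bar y(s)$.

*Step 2: modification near $y_0$.* Let $0<\varepsilon<1$. In Steps 2–4, the constants $C$ do not depend on $\varepsilon$. Let $\kappa>0$ be a Lipschitz constant of $\sqrt\Delta$, and put

$$\Lambda=(1+1/\varepsilon)\kappa^2,\qquad w_1(y)=\min\{B(y),\ \Lambda|y-y_0|^2\}.$$

Since $\Delta(y_0,u)\le(1+\varepsilon)\Delta(y,u)+\Lambda|y-y_0|^2$, the inequalities (12) give

$$\alpha w_1(u)\le(1+\varepsilon)\Delta(y,u)+w_1(y).\tag{13}$$

The function $w_1$ vanishes on $K$ and is smooth near every $\bar y(s)$, $s\ge0$.

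*Step 3: modification near $y_\infty$.* Let $\chi:Y\to[0,1]$ be a smooth nondecreasing function of $|y-y_\infty|$ that vanishes near $y_\infty$ and equals $1$ for $|y-y_\infty|\ge\varepsilon$. Choose it with derivative at most $\varepsilon$ with respect to $\log|y-y_\infty|$. We claim that $w_2=\chi w_1$ satisfies

$$\alpha w_2(u)\le(1+C\varepsilon)\Delta(y,u)+w_2(y).\tag{14}$$

Put $s=|y-y_\infty|$ and $s'=|u-y_\infty|$, and abbreviate $\Delta=\Delta(y,u)$. If $s'\le s$, then $\chi(u)\le\chi(y)$, and (14) follows from (13).

If $s'>s$, then $|u-h(y)|\ge s'/2$, so $s<s'\le C\sqrt\Delta$. By (12),

$$\alpha w_1(u)\le\Delta(y_\infty,u)\le\Delta+Cs\sqrt\Delta.$$

Multiply this inequality by $\chi(u)-\chi(y)$, multiply (13) by $\chi(y)$, and add. The result is (14), because

$$(\chi(u)-\chi(y))\,s\le\varepsilon s\log(s'/s)\le\varepsilon s'\le C\varepsilon\sqrt\Delta.$$

(For $s=0$ the left-hand side is zero.)

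Apply Lemma 3.2 to $w_2/(1+2C\varepsilon)$, with $C$ from (14). We obtain a smooth $w_\varepsilon\ge0$ that vanishes on $K$ and satisfies $R[w_\varepsilon]\ge0$ and

$$w_\varepsilon(y)\ge(1-C\varepsilon)\min\{B(y),\Lambda|y-y_0|^2\}\qquad(|y-y_\infty|\ge\varepsilon).\tag{15}$$

*Step 4: an almost tied step.* Fix $\theta>0$. We claim that, for small $\varepsilon$,

$$\Delta(y,v)+w_\varepsilon(y)\ge\Delta^*-\tfrac\theta2|y-b|^2\qquad(y\in Y).\tag{16}$$

The left-hand side is at least $\alpha w_\varepsilon(v)\ge(1-C\varepsilon)\Delta^*$. This proves (16) outside any fixed neighbourhood of $b$. Inside a small fixed neighbourhood there are two cases.

If $\tau\ge1$, then $w_\varepsilon\ge(1-C\varepsilon)B$ and $B(y)\le C|y-b|^2$ there. Since $\Delta(y,v)+B(y)\ge\Delta^*$ by (12), inequality (16) follows.

If $\tau=0$, the first equation of (5) gives $\Delta_y(b,v)=0$. Hence $\Delta(y,v)\ge\Delta^*-C_0|y-b|^2$ for some $C_0$. Since $B(y_0)>0$ and $\Lambda\to\infty$ as $\varepsilon\to0$, (15) gives $w_\varepsilon(y)\ge C_0|y-b|^2$ on a fixed neighbourhood of $b$. Again (16) follows.

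*Step 5: an exact tie.* Let $\zeta\ge0$ be smooth, with $\zeta(v)=1$ and $\zeta=0$ on $K$. Put

$$g_\theta=g+\theta|y-b|^2\zeta(u),\qquad r=R[w_\varepsilon]+\theta|y-b|^2\zeta(u)\ge0.$$

We have $g_\theta\ge g$, with equality along $\bar x$. Thus $g_\theta$ is regular and has the same optimal process and optimal value as $g$.

By (16), $r(y,v)\ge r(b,v)+\frac\theta2|y-b|^2$. The mixed derivatives of $r$ are bounded, so

$$r(y,u)-r(b,u)\ge\tfrac\theta2|y-b|^2-C_1|y-b|\,|u-v|\ge-C_2|u-v|^2.$$

If $r(b,v)=0$, put $q=0$. Otherwise put

$$q(u)=\zeta_1(u)\big(r(b,u)-C_2|u-v|^2\big).$$

Here $\zeta_1:Y\to[0,1]$ is smooth, $\zeta_1(v)=1$, and the support of $\zeta_1$ avoids $K$ and lies where the bracket is positive.

In both cases, $0\le q(u)\le r(y,u)$ and $q(v)=r(b,v)$. For $\psi=V-w_\varepsilon-q/\alpha$ we obtain

$$g_\theta+L\psi-(1-\alpha)V(y_0)=r(y,u)+q(y)/\alpha-q(u)\ge0,$$

with equality at $(b,v)$. The segment is therefore tied for $g_\theta$, and $g_\theta\to g$ as $\theta\to0$. $\square$

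**Proof of Theorem 2.1(ii) and (iii).** Take $\mathcal R=\mathcal R_0\cap\mathcal R_1$. The forced limit in (ii) is given by Proposition 3 and Theorem 3.1. The bound on the cost follows from (1).

For (iii), Proposition 2 with $t=0$ excludes all other limit points. Each decoy at time $0$ is a limit point by (ii). The segment consisting of $\bar x(0)$ is tied, with $\psi=V$, so $\bar u(0)$ is a limit point by Theorem 3.1. $\square$

## 5. Systems with Finitely Many Controls

In Theorem 2.1, the equations (5) restrict the possible errors. For the systems of this section, the greedy rule is subject to no such restriction.

Let $U$ be finite, with at least two elements. Write $f_u=f(\cdot,u)$, and let $f_\omega$ be the composition corresponding to a finite, possibly empty, word $\omega$ of controls. Call a point *periodic* if it is fixed by $f_\omega$ for some nonempty $\omega$.

ASSUMPTION II: *Each $f_u$ is an injective contraction with nonsingular Jacobian. The points $f_\omega(y_0)$ are distinct for distinct words, and none of them is reachable from a periodic point.*

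This holds for $m=1$, $f(y,u)=(y-u)/2$, $U=\{-1,1\}$ and irrational $y_0$. That system is a scalar bang-bang version of the one in the numerical example of [7], and its reachable set is dense in $Y$.

Let $\mathcal S$ be the set of smooth costs that have an optimal process with a uniform gap:

$$\inf\{\Delta(\bar y(t),u)\mid t\ge0,\ u\ne\bar u(t)\}>0.$$

This set is open, since $\Delta$ depends continuously on $g$. It is nonempty, since it contains the cost that equals $0$ for one control and $1$ for the others.

**Theorem 5.1.** *Let Assumption II hold, and let $g\in\mathcal S\cap\mathcal R_0$. If $m>1$, assume also that no nonzero polynomial vanishes on the optimal trajectory. Then every initial segment of every admissible process is a forced limit of the greedy rule. In particular, every admissible control is a pointwise limit of a subsequence of the greedy controls, and*

$$\limsup_{N\to\infty}V^N=\max_{u(\cdot)}\sum_{t=0}^\infty\alpha^tg(y(t),u(t)).$$

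*Every segment that is optimal except at its last step is also a forced limit of the nearest point rule.*

**Proof.** *Step 1: regularity.* Let $2c$ be the gap and $\lambda\in(0,1)$ a common contraction constant. Choose $\rho_0$ so that $\Delta(y,u)\ge c$ whenever $|y-\bar y(t)|\le2\rho_0$ and $u\ne\bar u(t)$. By contraction, $\bar u(t+\cdot)$ is the only optimal control from each such $y$. This gives (11).

For such $y$ we have $V(y)=\sum_s\alpha^sg(F_s(y),\bar u(t+s))$, where the $F_s$ are compositions of the maps $f_u$. Induction on $k$ and the chain rule give $\|D^kF_{s+1}\|\le\lambda\|D^kF_s\|+C_k$. The derivatives of each order are therefore bounded uniformly in $s$, and $V$ is smooth near $K$.

Some two optimal states lie within $\rho_0$ of each other, so $\bar u$ is eventually periodic. All accumulation points of the trajectory are therefore periodic. By Assumption II, the optimal states are distinct and isolated. They are interior because the maps $f_u$ are open on $\operatorname{int}Y$. For $m=1$, no nonzero polynomial vanishes on this infinite set. Hence $g$ is regular.

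By Theorem 3.1, it remains to show that every segment $\xi(t)=(z_t,v_t)$ with $\tau\le T$ is tied. A segment of the optimal process can be extended to one of these.

*Step 2: a function that is large at all other predecessors of the path.* Put $z_{T+1}=f(\xi(T))$ and $P=\{z_{\tau+1},\dots,z_{T+1}\}$. By Assumption II, these points are distinct, interior and outside $K$. Let

$$E=\{y\mid f(y,u)=z_{t+1}\text{ for some }t\in[\tau,T]\text{ and some }u\ne v_t\}.$$

This set is finite. By Assumption II, none of its points is reachable from $K\cup P$. Put

$$C_0=\max\Delta+c+1,\qquad C_1=C_0\sum_{j=1}^{T+1}\alpha^{-j},\qquad M=C_1+c+1,$$

and choose $n$ with $\alpha^{n+1}M\le c/2$.

Let $\beta:Y\to[0,M]$ be continuous, equal to $M$ on $E$, and zero near the compact set $\bigcup_{|\omega|\le n+1}f_\omega(K\cup P)$. Define

$$b=\max_{|\omega|\le n}\alpha^{|\omega|}\beta\circ f_\omega.$$

Then $\alpha b(f(y,u))\le\max\{b(y),c/2\}$. For some $\rho\le\rho_0$, we also have $b(y)=b(f(y,u))=0$ whenever $d(y)\le\rho$.

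Let $\chi:Y\to[0,1]$ be continuous, equal to $0$ on $\{d\le\lambda\rho\}$ and to $1$ on $\{d\ge\rho\}$. Put $w=\max\{b,c\chi/2\}$.

If $d(y)\ge\rho$, then $\alpha w(f(y,u))\le w(y)$. If $d(y)<\rho$, then either $\Delta(y,u)=0$ and $w(f(y,u))=0$, or $\Delta(y,u)\ge c$ and $w(f(y,u))\le c/2$. Thus $R[w]\ge\Delta/2$.

Lemma 3.2 gives $\tilde w\ge0$ with $\tilde w=0$ on $K$, $\tilde w\le c$ on $P$ and $\tilde w\ge M$ on $E$. The function $r=R[\tilde w]$ is smooth and nonnegative. For $\tau\le t\le T$,

$$r(\xi(t))<C_0,\qquad r(y,u)>C_1\quad\text{if }f(y,u)=z_{t+1},\ u\ne v_t.\tag{17}$$

*Step 3: making the path tied.* Put $q_\tau=0$, and for $t=\tau,\dots,T$ define

$$q_{t+1}=\alpha^{-1}\chi_{t+1}\cdot\big(r(\cdot,v_t)+q_t\big)\circ f_{v_t}^{-1}.$$

Here $\chi_{t+1}:Y\to[0,1]$ is smooth, equals $1$ at $z_{t+1}$, and is supported in a small ball around that point. We take these balls disjoint from one another and from $K$.

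If the balls are small enough, (17) gives $0\le q_t\le C_1$. It also gives $r(y,u)\ge C_1$ whenever $u\ne v_t$ and $f(y,u)\in\operatorname{supp}\chi_{t+1}$.

Put $q=\sum_tq_t$. We claim that

$$R[\tilde w+q]=r+q(y)-\alpha q(f(y,u))\ge0.$$

Only points with $f(y,u)\in\operatorname{supp}\chi_{t+1}$ for some $t$ need checking. For $u=v_t$, the inequality follows from the definition of $q_{t+1}$. For $u\ne v_t$, it follows from $r\ge C_1$. Equality holds at each $\xi(t)$, so (8) is satisfied by $\psi=V-\tilde w-q$. $\square$

## 6. An Example with Failure at Every Order

The preceding results give failure along a subsequence. We now give an explicit problem in which no subsequence succeeds. It combines Runge's divergence phenomenon with the classical link between one-sided approximation and Gaussian quadrature [3].

**Example 3.** Fix $\alpha\in(0,1)$, $M\ge2/(1-\alpha)$ and $z\le-108M/\alpha$. Let

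$$Y=[2z,1],\qquad y_0=1,\qquad U=\{z,0\}\cup[\tfrac12,1],$$

$$f(y,0)=\frac y2,\qquad g(y,0)=k(y):=\frac1{3-y},$$

$$f(y,u)=u,\qquad g(y,u)=M(2-y)\qquad(u\ne0).$$

The control $u\equiv0$ is the only optimal one from every state, and $V\le1/(2(1-\alpha))<M$. The data are Lipschitz, and the reachable set has interior points.

**Proposition 4.** *In Example 3, for every $N\ge2$, both rules give $u^N(0)=z$, and hence $V^N\ge M$.*

**Proof.** For $\theta\in[0,1]$, let

$$\nu_\theta=(1-\theta)\sum_{t\ge0}\alpha^t\delta_{2^{-t}}+\theta\sum_{t\ge0}\alpha^{t+1}\delta_{2^{-t}z}.$$

Let $Q_\theta$ be the quadrature for $\nu_\theta$ with $\lfloor N/2\rfloor$ free nodes $x_j$ that is exact on $D_N$. It is the Gauss rule for even $N$, and the Gauss–Radau rule with the additional node $2z$ for odd $N$. Its weights are positive. The $x_j$ are the zeros of an orthogonal polynomial for $\nu_\theta$ or for $(y-2z)\nu_\theta$, respectively [9]. They depend continuously on $\theta$ and lie in $(z,1)$. For $\theta=0$ they lie in $(0,1)$.

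Let $\omega(y)=\prod_j(y-x_j)^2$, multiplied by $y-2z$ if $N$ is odd. Put

$$\Omega=\frac{\omega}{\omega(3)},\qquad p=(1-\Omega)k,\qquad\psi_\theta(y)=\sum_{t\ge0}\alpha^tp(2^{-t}y).$$

Both $p$ and $\psi_\theta$ belong to $D_N$. Also $p\le k$ on $Y$, so $\psi_\theta\le V$. Let $r=g+\alpha\psi_\theta(f)-\psi_\theta(y)$. Then $r(y,0)=\Omega(y)k(y)\ge0$, with equality exactly at the nodes.

On the complex disc $|y-1|\le2$ we have $|y-x|\le3-x$ for every node $x$, so $|\Omega|\le1$. By Cauchy's estimate, $|\Omega'|\le1$ on $[0,1]$. On this interval, therefore, $p\ge0$, $|p'|\le\frac34$, $\psi_\theta\ge0$ and $|\psi_\theta'|\le\frac32$.

It follows that $M(2-y)-\psi_\theta(y)$ is strictly decreasing on $[0,1]$. It exceeds $M$ for $y<0$, and it is at most $M$ at $y=1$. Thus, for every $u\ne0$, the only minimizer of $r(\cdot,u)$ is $y=1$. The minimum is positive for $u\in[\frac12,1]$. For $u=z$, it equals

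$$F(\theta)=M+\alpha\psi_\theta(z)-\psi_\theta(1).$$

For $\theta=1$ we have $\alpha\psi_1(z)=\int p\,d\nu_1=Q_1(k)>0$, so $F(1)>0$.

For $\theta=0$, the location of the nodes gives $\Omega(z)\ge z^2/27$, while $k(z)\ge1/(2|z|)$. Hence

$$F(0)\le M+\alpha\big(V(z)-\Omega(z)k(z)\big)<2M-\frac{\alpha|z|}{54}\le0.$$

Choose $\theta\in(0,1)$ with $F(\theta)=0$. Then $r\ge0$, and its zero set is exactly the support of

$$\gamma=(1-\alpha)\big(Q_\theta\otimes\delta_0+\theta\,\delta_{(1,z)}\big).$$

For $\phi\in D_N$, exactness of the quadrature gives

$$\int\big(\phi(y)-\alpha\phi(f(y,u))\big)\,d\gamma=(1-\alpha)\phi(1).$$

In particular, $\gamma$ has mass one and belongs to $W_N$. Thus $\gamma$ solves (2) and $\psi_\theta$ solves (3).

Let $\psi$ be any solution of (3), normalized so that $\min(g+\alpha\psi(f)-\psi)=0$. The polynomial $\psi(y)-\alpha\psi(y/2)$ lies below $k$ and touches it at all nodes, tangentially at the free ones. These $N$ interpolation conditions force it to equal $p$. Hence $\psi=\psi_\theta$. The only zero of $r(1,\cdot)$ is $z$, so the greedy rule selects $z$.

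Any solution of (2) is supported on the zero set of $r$. Suppose that it omits $(1,z)$. After division by $1-\alpha$, it is then a quadrature for $\nu_0$ that is exact on $D_N$ and has its nodes among those of $Q_\theta$. The polynomial $\prod_j(y-x_j)$ is therefore the orthogonal polynomial for $\theta=0$. This gives $F(0)=F(\theta)=0$, a contradiction.

So $(1,z)$ is in the support. It is the only support point with state $1$, and the nearest point rule selects $z$. $\square$

**Remark.** The necessity part of Theorem 2.1 and Theorem 5.1 are statements of Baire category. They give no probability of failure and no bound on the first order at which it occurs. Example 3 fails at all orders $N\ge2$, but its initial state is on the boundary. All results concern exact solutions of (2) and (3). They do not cover the variant of the nearest point rule in which atoms of small weight are discarded, as is done in the computations of [7].
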